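# A one-dimensional proof of the non-convergence of conformal $P_1$ approximation under a convexity constraint

Claude

*Autonomous unpublished manuscript*

**Abstract :** Choné and Le Meur proved that a sign condition on the normals of a mesh forces a mixed second derivative of every convex $P_1$ function to be nonnegative. As a consequence, some convex functions cannot be approximated on structured or homothetically refined meshes. We prove their theorem in full, in one paragraph, from the fact that the slope of a convex function of one variable is nondecreasing. By a separate and longer argument, we also show that any sequence of planar meshes with angles bounded below fails to approximate some convex quadratic function by convex $P_1$ functions in $L^1_{loc}$.

**Keywords :** convexity, finite elements, conformal approximation, non-convergence

**AMS Classification Codes :** 65N30, 26B25, 52A41, 41A29

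## 1 Introduction

Consider a minimization problem

$$\inf_{u\in K} J(u),$$

in which all the elements of $K$ are convex functions on a plane domain $\Omega$. Up to a change of sign, Newton's problem of least resistance is of this kind. So is the monopolist's problem of Rochet and Choné [9]. One case of the latter, used as a test in [4], reads

$$J(u)=\int_\Omega\Big(\tfrac12\nabla u^TC\,\nabla u-z\cdot\nabla u\Big)dz,\qquad K=\{u\in H^1(\Omega):\ u,\,u_x,\,u_y\ge0,\ u\text{ convex}\},\tag{1}$$

where $z=(x,y)$ and $C$ is symmetric and positive definite.

The conformal $P_1$ method minimizes $J$ over those functions of $K$ that are piecewise affine on a given mesh. Choné and Le Meur [4, Theorem 4 and Corollary 5] showed that it can fail to converge. When the normals to the edges satisfy a sign condition, a mixed second derivative of the discrete functions is nonnegative, and this property passes to the limit.

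Their proof has two stages. They first compute the distributional Hessian of a $P_1$ function by Green's formula, and use the characterization of convex distributions [5] to obtain the sign of the normal jumps of the gradient. They then insert this sign into the formula for the Hessian. Le Meur [6] follows the same route.

The proof given here needs neither stage. The sign condition means that two directions $h$ and $k$ cross each edge in the same sense. The derivative $\partial_kv$ of a convex $P_1$ function can only jump upwards when one moves along $k$. Hence it can only jump upwards when one moves along $h$, and this is the theorem.

Section 2 contains this proof, together with the non-convergence result for all families of meshes whose edge directions are not dense in some open set. Section 3, which is independent of it, allows arbitrary directions but assumes a lower bound on the angles. Earlier work is discussed in section 4, and section 5 concludes.

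## 2 Conformal approximation by $P_1$ Finite Elements

### 2.1 Generalities

Let $\Omega\subset\mathbb R^2$ be a bounded open convex polygon. A *mesh* $\mathcal T$ is a finite triangulation of $\overline\Omega$ in which two distinct triangles meet, if at all, in a common vertex or a common edge. We write $\mathcal C(\mathcal T)$ for the cone of continuous convex functions that are affine on each triangle, and $\partial_h=h\cdot\nabla$. We use the standard fact that a nonnegative distribution is a Radon measure.

### 2.2 The geometrical obstruction

**THEOREM 1 (Choné and Le Meur)** *Let $\Omega'\subset\Omega$ be open, and let $h,k$ be nonzero vectors such that*

$$(n\cdot h)(n\cdot k)\ge0\tag{2}$$

*for the normal $n$ to every edge of $\mathcal T$ that meets $\Omega'$. Then, for all $v\in\mathcal C(\mathcal T)$, the distribution $\partial_h\partial_kv$ is a nonnegative Radon measure on $\Omega'$, carried by the edges.*

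**Proof of Theorem 1.** The function $w=\partial_kv$ is constant in each triangle, so $\partial_hw$ is carried by the edges. Follow a line $L$ of direction $h$ that contains no vertex, and suppose that at a point of $\Omega'$ it crosses an edge from $T_1$ into $T_2$. If $k$ is parallel to this edge, then $w|_{T_2}=w|_{T_1}$, because $v$ is continuous. Otherwise, by (2), $k$ also points from $T_1$ into $T_2$, and $w|_{T_2}\ge w|_{T_1}$, because $v$ is convex in the direction $k$. Thus, along $L\cap\Omega'$, the step function $w$ only jumps upwards, so that $-\int_Lw\,\partial_h\phi\ge0$ for all nonnegative $\phi\in C_c^\infty(\Omega')$. Only finitely many lines of direction $h$ were excluded, and integrating over $L$ gives $\langle\partial_hw,\phi\rangle\ge0$. □

**COROLLARY 2** *Let $\mathcal F$ be a family of meshes and $\Omega'\subset\Omega$ a nonempty open set. Assume that the directions of the edges meeting $\Omega'$, taken over all the meshes of $\mathcal F$, are not dense in the set of all directions. Then some strictly convex quadratic function is not a limit, in the sense of distributions on $\Omega'$, of convex $P_1$ functions on meshes of $\mathcal F$.*

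**Proof of Corollary 2.** Choose independent vectors $h,k$ such that none of these edges is parallel to a vector $sh+tk$ with $s,t>0$. Then $n\cdot h$ and $n\cdot k$ never have opposite signs, which is (2). The function $u(sh+tk)=s^2-st+t^2$ is strictly convex and satisfies $\partial_h\partial_ku=-1$. Fix a nonnegative $\phi\in C_c^\infty(\Omega')$ of integral $1$. By Theorem 1,

$$\int_{\Omega'}(v-u)\,\partial_h\partial_k\phi\ \ge\ 1\qquad\text{for all }\mathcal T\in\mathcal F,\ v\in\mathcal C(\mathcal T).\tag{3}$$

So no sequence of such functions $v$ tends to $u$. □

### 2.3 Examples

Corollary 2 applies whenever $\mathcal F$ has finitely many edge directions in $\Omega'$. This covers the three structured meshes of [4]. It also covers any initial mesh refined by repeatedly dividing each triangle into four homothetic ones, since this creates no new direction.

More generally, if (2) holds throughout $\mathcal F$ for a fixed independent pair $h,k$, then no edge meeting $\Omega'$ is parallel to a vector $sh+tk$ with $s,t>0$, and the corollary applies. In this situation, (3) and the Cauchy–Schwarz inequality give

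$$\|v-u\|_{L^2(\Omega')}\ge\|\partial_h\partial_k\phi\|_{L^2}^{-1},$$

which is the uniform lower bound of [6, Theorem 3].

To see the effect on problem (1), take $\Omega=(a,b)^2$ with $0<a<b$, and meshes whose edges are parallel to the axes or to the diagonals. Then (2) holds in $\Omega$ with $h=(1,0)$ and $k=(1,-1)$. Let

$$C=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\qquad u=\tfrac12\,(x^2+4xy+5y^2).$$

We have $u\in K$ and $C\nabla u=z$, whence

$$J(v)-J(u)=\tfrac12\int_\Omega\nabla(v-u)^TC\,\nabla(v-u).$$

In particular, $u$ is a minimizer. Since $\partial_h\partial_ku=-1$, inequality (3) holds for this $u$, and one integration by parts yields $\|\partial_k(v-u)\|_{L^2}\ge\|\partial_h\phi\|_{L^2}^{-1}$. The discrete minima therefore exceed $\min_KJ$ by a fixed positive amount, however fine the mesh.

## 3 Regular meshes with arbitrary directions

Corollary 2 gives no information when the edge directions are dense in every open set. The next result shows that a minimum angle condition is by itself an obstruction.

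**THEOREM 3** *Let $(\mathcal T_j)$ be a sequence of meshes whose angles are all at least $\theta>0$. There are only finitely many unit vectors $\nu$ for which the convex function $z\mapsto(\nu\cdot z)^2$ is the limit in $L^1_{loc}(\Omega)$ of a sequence $v_j\in\mathcal C(\mathcal T_j)$.*

We denote area and length by $|\cdot|$, and the subdifferential of $v$ at $p$ by $\partial v(p)$. We use one classical result: finite convex functions on an open convex set that converge pointwise on a dense subset converge uniformly on compact subsets [10, Theorem 10.8].

**Proof of Theorem 3.** If there were infinitely many such $\nu$, two of them would make an arbitrarily small nonzero angle. The cones $\mathcal C(\mathcal T_j)$ are stable under positive multiples and under addition of affine functions. After a similarity of the plane, we may thus assume that $Q=[-1,1]^2\subset\Omega$ and that

$$u=\tfrac12y^2,\qquad u^*=\tfrac12(y-\alpha x)^2,\qquad\text{with}\quad0<\alpha<\frac{\theta^3}{64\pi^2},\tag{4}$$

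are the limits of $v_j,v_j^*\in\mathcal C(\mathcal T_j)$. Along a subsequence, both convergences hold almost everywhere, hence uniformly on compact sets.

Set $I=(-\alpha/4,\alpha/4)$ and $R=[-1,1]\times[-\alpha,\alpha]$. Take $j$ so large that $|v_j-u|$ and $|v_j^*-u^*|$ are at most $\eta=(\alpha/16)^2$ on $Q$, and drop the index $j$. For a non-vertical interior edge $e$, let $I_e$ be the interval whose ends are the values of $\partial_yv$ on the two sides of $e$. Define $I_e^*$ from $v^*$ in the same way.

*Step 1: minimizers follow the edges.* Let $c\in I$ differ from the finitely many values of $\partial_yv$. For $|x|\le1$, the convex piecewise affine function $y\mapsto v(x,y)-cy$ has no zero slope. It therefore has a unique minimizer $\gamma(x)$ on $[-1,1]$, and $\gamma$ is continuous by uniqueness and compactness. Comparing the values at $\gamma(x)$ and at $c$ gives $\frac12(\gamma(x)-c)^2\le2\eta$, that is,

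$$|\gamma(x)-c|\le\alpha/8.$$

The minimizer is thus interior, and the slope changes sign there. Hence the graph of $\gamma$ runs along non-vertical edges $e$, for each of which $c\in I_e$.

Likewise, for all but finitely many $d\in I$, the minimizer $\gamma^*(x)$ of $y\mapsto v^*(x,y)-dy$ runs along non-vertical edges $e^*$ with $d\in I^*_{e^*}$, and

$$|\gamma^*(x)-d-\alpha x|\le\alpha/8.$$

*Step 2: the two paths cross.* By these estimates, $\gamma^*-\gamma$ is negative at $x=-1$ and positive at $x=1$. Let $x_0$ be its largest zero, and $p=(x_0,\gamma(x_0))\in R$. Just to the right of $p$, the two graphs follow distinct edges $e$ and $e^*$, so $p$ is a vertex. Moreover $(c,d)\in I_e\times I^*_{e^*}$. As this holds for almost every $(c,d)\in I^2$,

$$\frac{\alpha^2}{4}\le\sum_p\ \sum_{(e,e^*)}|I_e|\,|I^*_{e^*}|.\tag{5}$$

Here $p$ runs over the vertices in $R$, and $(e,e^*)$ over the pairs of distinct non-vertical edges leaving $p$ to the right.

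*Step 3: each crossing uses up area.* Let $m,m^*$ be the slopes of such a pair. The two edges make an angle of at least $\theta$, so $|m-m^*|\ge\theta$.

The gradients of $v$ on the two sides of $e$ belong to $\partial v(p)$. Their difference is normal to $e$, hence equal to $\pm|I_e|(-m,1)$. So $\partial v(p)$ contains a segment with this vector, and similarly $\partial v^*(p)$ contains a segment with vector $|I^*_{e^*}|(-m^*,1)$. With $S=v+v^*$, the sum of the two segments is a parallelogram contained in $\partial S(p)$. Therefore

$$\theta\,|I_e|\,|I^*_{e^*}|\le|\partial S(p)|.$$

At most $2\pi/\theta$ edges meet at $p$. The convex sets $\partial S(p)$ have disjoint interiors, since $p$ is the only minimizer of $S(z)-\xi\cdot z$ when $\xi$ is interior to $\partial S(p)$. Thus (5) gives

$$\frac{\alpha^2}{4}\le\frac{4\pi^2}{\theta^3}\,\Big|\bigcup_p\partial S(p)\Big|.\tag{6}$$

*Step 4: passage to the limit.* Let $U=u+u^*$. For $p\in R$, $\xi\in\partial S(p)$, a unit vector $\omega$ and a small $r>0$, we have

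$$\xi\cdot\omega\le\frac{S(p+r\omega)-S(p)}{r}.$$

Letting first $j\to\infty$ and then $r\to0$ shows that $\xi-\nabla U(p)\to0$, uniformly in $p$ and $\xi$. For large $j$, the union in (6) thus lies in any given neighbourhood of the parallelogram $\nabla U(R)$. The map $\nabla U$ is linear with determinant $\alpha^2$, so $|\nabla U(R)|=4\alpha^3$. In the limit, (6) becomes $\alpha^2/4\le16\pi^2\alpha^3/\theta^3$, which contradicts (4). □

Theorem 3 concerns convergence along the whole sequence of meshes, and does not exclude subsequences depending on $\nu$. For nested meshes the two notions coincide, and the theorem shows that $\bigcup_j\mathcal C(\mathcal T_j)$ is not dense in the convex functions.

The condition on the angles cannot simply be dropped. Enumerate as $f_1,f_2,\dots$ the maxima of finitely many affine functions with rational coefficients, and let $\mathcal T_j$ be a mesh on which $f_1,\dots,f_j$ are all $P_1$. Then every convex function on $\Omega$ is a locally uniform limit of a sequence $v_j\in\mathcal C(\mathcal T_j)$.

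## 4 Comment on the bibliography

Theorem 1 and its use against convergence are due to Choné and Le Meur [4]. A version of the obstruction is also Proposition 1 of Carlier, Lachand-Robert and Maury [3], which Aguilera and Morin [1] trace back to Choné's thesis. The local formulation and the $L^2$ bound are developed in [6]. In section 2 we claim only a simpler proof, the comparison being with the arguments of [4] and [6].

Following a line through a polyhedral complex and reading the signs of the jumps from the facets is not a new device. The closest use that we know is by Baldwin and Klemperer [2], who characterize substitutes and complements through the signs of the normals to the facets in price space. In the proof of Theorem 1, it is applied to the single scalar function $\partial_kv$, whose monotonicity is given by convexity.

Mérigot and Oudet [8] considered it likely that every fixed sequence of meshes fails to approximate some convex function. Section 3 confirms this in the plane under the minimum angle condition, and shows that some hypothesis is needed. We have not found Theorem 3 in the literature. The statement "for any mesh" in [6] refers to an arbitrary initial mesh, refined so that (2) persists. Two ingredients of our proof are classical. The area of the subdifferential is Alexandrov's Monge–Ampère measure, and the parallelogram attached to a crossing is the one used to count intersections of tropical curves (see [7]).

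## 5 Conclusion

The obstruction of Choné and Le Meur comes down to one observation: under (2), the piecewise constant function $\partial_kv$ is monotone along $h$ because it is monotone along $k$. Neither the Hessian of a $P_1$ function nor a characterization of convexity is required. Enriching the edge directions defeats that argument. But as long as the angles of a planar sequence of meshes stay bounded below, some convex quadratic function is still not a limit of convex $P_1$ functions along that sequence.
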